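# Matching the Regret of $n$ SGD Steps in $O(d\log n)$ Gradient Rounds with Hybrid Mamba-2 and Linear Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of Mamba-2 and linear self-attention have been proposed to learn in context by running stochastic gradient descent (SGD), with one block per step. We show that the guarantee of $n$ SGD steps needs a number of layers that is only linear in the dimension $d$ and polylogarithmic in $n$. We consider convex losses on the unit ball with subgradients of norm at most one, and stacks that alternate the two layer types with general tokenwise maps in real arithmetic. For each fixed $\varepsilon>0$, a stack with $O(d\log n)$ rounds of gradient evaluation, $O(d\log^2 n)$ mixing layers and width $\mathrm{poly}(d,\log n)$ has regret at most $(1+\varepsilon)\sqrt n$ on every prompt of length $n$. For $d\ge3$ the minimax value is $\sqrt n$. The losses may be nonsmooth and adversarial. The same depth gives the classical logarithmic rates for strongly convex and exp-concave losses. The tokenwise maps can be computed in randomized time $\mathrm{poly}(d,\log n)$, with overall failure probability $1/n$. The stack does not reproduce the iterates of SGD. It runs an online center-of-gravity method that cuts every prompt into $O(d\log n)$ phases, within which the predictions are given by prefix sums.

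## 1 Introduction

A common account of in-context learning (ICL) is that the layers of a network carry out the steps of an optimizer (von Oswald et al., 2023; Bai et al., 2023). Anonymous (n.d.) extends this account to hybrids of linear self-attention (LSA) and the state space duality (SSD) layer of Mamba-2 (Dao & Gu, 2024). In that construction for linear regression, the SSD mask selects an example and each block takes one SGD step. The same work asks whether one block can take many steps, but its multi-step construction uses a parameter matrix computed from the examples in the prompt.

One pass over $n$ examples with prompt-independent parameters would thus take $n$ blocks. For squared loss this can be avoided, because the SGD update is affine and can be evaluated by a parallel scan. For hinge, absolute or logistic loss, each gradient depends nonlinearly on all earlier ones. SSD and LSA layers have no such feedback, and their small state prevents them from rereading the prompt. Can a shallow stack of these layers nevertheless learn as well as SGD?

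We answer this for the worst-case guarantee of SGD, its regret. Our stacks are wider than those of Anonymous (n.d.) and have tokenwise maps between layers. All communication between tokens still passes through LSA and SSD layers of size $\mathrm{poly}(d,\log n)$.

Section 4 constructs a block that processes a segment of the prompt, of data-dependent length, with two rounds of gradient evaluation. Section 5 shows that $O(d\log n)$ segments exhaust any prompt. For convex losses on the unit ball with subgradients of norm at most one, the results are:

- For fixed $\varepsilon$, regret $(1+\varepsilon)\sqrt n$ is attained with $O(d\log n)$ gradient rounds and $O(d\log^2n)$ mixing layers. With a known curvature parameter $\alpha\in[1/n,1]$, the regret is $O(\alpha^{-1}\log n)$ for strongly convex losses and $O(\alpha^{-1}d\log n)$ for exp-concave losses (Theorem 5.1).
- At the same depth, SSD resets give regret $O(\sqrt{|I|\log n})$ on every interval $I$ of the prompt (Theorem 5.2).
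- Run as a parallel algorithm, the method of Theorem 5.1 needs only $4n$ gradient evaluations. With black-box access to the losses and $d\le n\le \mathrm{poly}(d)$, a number of rounds polynomial in $d$ is necessary (Proposition 5.3).

## 2 Related Work

**Recurrent layers and ICL.** The delta rule runs SGD on squared loss and has a parallel form (Yang et al., 2024). Merrill et al. (2026) give complexity-theoretic evidence that general nonlinear recurrences are harder to parallelize. Parallel Newton methods evaluate them quickly under stability conditions, in particular a negative Lyapunov exponent (Gonzalez et al., 2025). SGD on arbitrary convex losses need not satisfy these conditions.

Test-time training layers evaluate all gradients in a chunk at one anchor and take prefix sums (Sun et al., 2025; see also Loo et al., 2026). This is the closest mechanism to ours. With $K$ equal chunks, the usual analysis gives regret $O(n/\sqrt K)$. We borrow the anchored sum, and add a second gradient evaluation together with a rule for choosing anchors, preconditioners and chunk boundaries.

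**Online and parallel convex optimization.** The rates we match are due to Zinkevich (2003) and Hazan et al. (2007), whose gradient methods take $n$ sequential rounds. Online boosting stacks learners, but its regret bounds contain a term that decays only polynomially in their number (Hazan & Singh, 2021). Fewer rounds are known to suffice for stochastic problems (Dekel et al., 2012; Carmon et al., 2023; Marsden et al., 2025), where all examples describe the same objective. One could also solve a regularized problem for every prefix in parallel, but that rereads the whole past at each position. We know of no earlier method with optimal adversarial regret, $O(n)$ gradient evaluations and $\mathrm{poly}(d,\log n)$ rounds.

Our potential draws on the center-of-gravity method (Levin, 1965; Newman, 1965; Bertsimas & Vempala, 2004) and on continuous exponential weights (Hazan et al., 2007). It has the form of the integral behind the universal barrier (Nesterov & Nemirovskii, 1994).

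## 3 Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$, let $n\ge2$, and write $\|a\|_C^2=a^\top Ca$.

### 3.1 In-context learning

A prompt consists of tokens $z_1,\dots,z_n$. Token $z_t$ determines a convex loss $f_t:\mathbb B\to\mathbb R$. Typically $z_t=(x_t,y_t)$ and $f_t(w)=\ell(\langle w,x_t\rangle,y_t)$. An *oracle call* returns $f_t(w)$ and a subgradient $g=\nabla f_t(w)$ with $\|g\|\le1$. We assume

$$f_t(u)\ge f_t(w)+\langle g,u-w\rangle+\tfrac12\|u-w\|_{Q(g)}^2\qquad(u,w\in\mathbb B),\tag{1}$$

in one of three cases, where $\alpha\in[1/n,1]$ is known:

- **(a)** convex losses: $Q(g)=0$;
- **(b)** strongly convex losses: $Q(g)=\alpha I$;
- **(c)** exp-concave losses: $Q(g)=\alpha gg^\top$.

Case (c) is the standard consequence of exp-concavity (Hazan et al., 2007). With $\alpha=1/2$, it includes $\frac14(\langle w,x_t\rangle-y_t)^2$ for $\|x_t\|,|y_t|\le1$.

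At position $t$ the model outputs $w_t\in\mathbb B$, which must depend only on $z_1,\dots,z_{t-1}$. Its regret on an interval $I\subseteq[n]$ is

$$\mathrm{Reg}(I)=\sum_{t\in I}f_t(w_t)-\min_{u\in\mathbb B}\sum_{t\in I}f_t(u).$$

Projected SGD from the origin, with step size $1/\sqrt n$, has $\mathrm{Reg}([n])\le\sqrt n$. For $d\ge3$, no deterministic learner has a smaller worst-case regret (Abernethy et al., 2008).

### 3.2 Linear self-attention and Mamba-2

> **Definition 3.1** (Mixing layers). Given values $v_t$, keys $k_t$, queries $q_t$ and gates $a_t$, an SSD head computes $H_t=a_tH_{t-1}+v_tk_t^\top$ from $H_0=0$ and outputs $H_tq_t$. A causal LSA head is the case $a_t\equiv1$. A mixing layer consists of parallel heads.

We only use $k_t=q_t=1$ and gates in $\{0,1\}$ fixed by position. An LSA head then computes prefix sums, and an SSD head computes prefix sums with resets.

> **Definition 3.2** (Hybrid stack). A hybrid stack is a sequence of mixing layers, tokenwise maps and gradient rounds. A tokenwise map acts on the real vector held at one position and may use the index of that position. In a gradient round, each position calls the oracle of its own loss at points it has already computed. The width bounds the dimension of each token vector and of each layer's recurrent state.

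Each position makes one oracle call per round unless stated otherwise. No parameter of a stack depends on the prompt.

## 4 One Hybrid Block

We maintain a positive convex function $M(u)$ that bounds from below the unused regret budget against each comparator $u$. A block updates $M$ after processing a segment of the prompt, which we call a *phase*.

### 4.1 Certificates and frames

A *certificate with curvature* $A\succ0$ is a Lipschitz function $M:\mathbb B\to(0,\infty)$ such that $M(u)-\frac12\|u\|_A^2$ is convex. Its potential is

$$Z(M)=\int_{\mathbb B}\int_0^\infty s^de^{-sM(u)}\,ds\,du=d!\int_{\mathbb B}M(u)^{-d-1}\,du.\tag{2}$$

Expectations below refer to the density $s^de^{-sM(u)}/Z(M)$ on pairs $(u,s)$.

Fix $\varepsilon\in(0,1]$ and put $\theta=\theta_0\varepsilon$, where $\theta_0$ is a small absolute constant. A *frame* for $(M,A)$ is a triple $c\in\mathbb B$, $T>0$, $C\succ0$ such that $\zeta=s(u-c)$ satisfies, for all $a\in\mathbb R^d$,

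$$|T\,\mathbb Es-1|\le\theta^2,\qquad|\mathbb E\langle a,\zeta\rangle|\le\theta^2\|a\|_C,\qquad\tfrac12C\preceq\mathbb E\zeta\zeta^\top\preceq C,\qquad TC\preceq(1+\theta^2)A^{-1}.\tag{3}$$

Lemma A.1 shows that $T=1/\mathbb Es$, $c=T\,\mathbb E[su]$, $C=\mathbb E\zeta\zeta^\top$ is a frame. The slack in (3) allows these moments to be estimated.

### 4.2 One block performs a whole phase

Suppose that $A\succeq\lambda I$ and $T\ge T_0:=8/(\lambda\theta^4)$. Let $\tau$ be the first unprocessed position. With $G_{\tau-1}=0$, define successively for $t\ge\tau$

$$g_t=\nabla f_t(c),\qquad G_t=\sum_{i=\tau}^tg_i,\qquad w_t=c-(1+\varepsilon)TCG_{t-1},\qquad h_t=\nabla f_t(w_t)-g_t,\tag{4}$$

and put $R_t=\sum_{i=\tau}^tQ(g_i)$. The phase ends at the first position $e$ at which $e=n$ or one of these rules holds:

$$\text{(S1)}\ \ \|G_e\|_C\ge\theta,\qquad\text{(S2)}\ \ \sum_{t=\tau}^e\|h_t\|_C\ge\theta^2,\qquad\text{(S3)}\ \ \operatorname{tr}(A^{-1}R_e)\ge1.$$

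Unmarked sums now run over $\tau\le t\le e$. The block compresses the $h_t$ into $\mathrm{poly}(d,\log n)$ vectors $b_i$ whose seminorm $\Psi(x)=\sum_i|\langle b_i,x\rangle|$ satisfies

$$\tfrac12\sum|\langle h_t,x\rangle|\le\Psi(x)\le\sum|\langle h_t,x\rangle|\qquad(x\in\mathbb R^d).\tag{5}$$

It then sets $A^+=A+R_e/2$ and

$$M^+(u)=M(u)+\Big\langle G_e+\tfrac14\sum h_t,\ u-c\Big\rangle+\tfrac14\Psi(u-c)+\tfrac14\|u-c\|_{R_e}^2+\beta,\tag{6}$$

where $\beta=\frac{1+\varepsilon}2T\|G_e\|_C^2-\sum\langle h_t,w_t-c\rangle$.

> **Theorem 4.1** (One block performs one phase). Assume (1). Let $M$ be a certificate with curvature $A\succeq\lambda I$, and let $(c,T,C)$ be a frame with $T\ge T_0$. Then:
>
> 1. Every prediction $w_\tau,\dots,w_e$ lies in $\mathbb B$.
> 2. For all $u\in\mathbb B$,
> $$M^+(u)-M(u)\le\sum\big(f_t(u)-f_t(w_t)\big)+\tfrac{(1+\varepsilon)(1+\theta^2)}2\sum\|g_t\|_{A^{-1}}^2.$$
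> 3. $M^+$ is a certificate with curvature $A^+$, and $Z(M^+)\le(1+B_1\theta^3)Z(M)$ for an absolute constant $B_1$. If (S1) or (S2) holds, then $Z(M^+)\le(1-\theta^3)Z(M)$.
> 4. Suppose all unprocessed positions hold $M$, $A$ and the frame. Then two gradient rounds and $O(\log n)$ mixing layers compute the predictions of the phase and deliver $(M^+,A^+)$ to all later positions.

*Proof sketch.* The two gradients give two supporting planes for $f_t$. Their maximum has a kink $\langle h_t,u-c\rangle_+$, and summing these lower bounds gives part 2.

For part 3, put $\gamma=\|G_e\|_C$ and $\chi=\sum\|h_t\|_C$. The linear term $G_e$ increases $\log Z$ by at most about $\gamma^2/2$. The predictions move against $G_t$ at $1+\varepsilon$ times the rate needed to offset this increase, which gains $\varepsilon\gamma^2/2$. Using anchored gradients costs $O(\theta\chi)$, while the kinks gain $\Omega(\chi)$. Hence

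$$Z(M^+)/Z(M)\le1-\varepsilon\gamma^2/2-\Omega(\chi)+O(\theta^3).$$

Whether the gradient sum becomes large or the anchored gradients become inaccurate, the potential falls. Appendix A gives the full proof. $\square$

**Remark 4.1.** The gradient $\nabla f_t(w_t)$ is used only to end the phase and to build the next certificate. It does not enter the formula for later predictions in the same phase, so all of these gradients can be evaluated at once.

## 5 Hybrid Mamba Matches the Regret of SGD

### 5.1 The hybrid architecture

We now stack the blocks of Section 4.

> **Theorem 5.1** (The regret of SGD in $O(d\log n)$ rounds). Fix $\varepsilon\in(0,1]$. For all $d\ge1$, $n\ge2$ and each case of Section 3.1, there is a deterministic hybrid stack with $O(d\log n)$ gradient rounds, $O(d\log^2n)$ mixing layers and width $\mathrm{poly}(d,\log n)$ such that, on every prompt of that case,
> $$\mathrm{Reg}([n])\le\begin{cases}(1+\varepsilon)\sqrt n&\text{in case (a)},\\ O(\alpha^{-1}\log n)&\text{in case (b)},\\ O(\alpha^{-1}d\log n)&\text{in case (c)}.\end{cases}$$
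> The tokenwise maps can be replaced by randomized maps that use $\mathrm{poly}(d,\log n)$ arithmetic operations. The bounds then hold on each prompt with probability at least $1-1/n$. Implied constants depend only on $\varepsilon$.

*Proof sketch.* The final certificate is positive, so summing part 2 of Theorem 4.1 bounds the regret. The same sum shows that the certificate exceeds its initial minimum by at most a factor $n^{O(1)}$. By (2), $\log Z$ can therefore fall by only $O(d\log n)$. This bounds the number of phases ending by (S1) or (S2), and the growth of $\det A$ bounds the number ending by (S3). When $T<T_0$, we add a small constant to $M$, which also lowers the potential. $\square$

SSD gates can restart this learner at prescribed positions. This gives a guarantee for prompts in which the task changes at unknown times.

> **Theorem 5.2** (Regret on every interval). In case (a), there is a deterministic hybrid stack with $O(d\log n)$ gradient rounds, $O(d\log^2n)$ mixing layers, width $\mathrm{poly}(d,\log n)$ and $O(\log n)$ oracle calls per position per round, such that $\mathrm{Reg}(I)=O(\sqrt{|I|\log n})$ for every prompt and every interval $I\subseteq[n]$.

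The proof combines Theorem 5.1 with dyadic restarts (Daniely et al., 2015), the asymmetric Prod rule (Sani et al., 2014) and a cascade of learners (Daniely & Mansour, 2019).

### 5.2 Gradient complexity

> **Proposition 5.3.**
>
> 1. A parallel algorithm can compute the predictions of Theorem 5.1 with at most $4n$ oracle calls in $O(d\log n)$ rounds.
> 2. Let $n\ge d\ge2$. Suppose a stack of any width accesses the losses only through the oracle, makes at most $n$ calls per position per round, and has regret at most $2\sqrt n$ on all prompts of case (a). Then it has at least $\lfloor c_0\sqrt{d/\log n}/\log d\rfloor$ gradient rounds, where $c_0>0$ is absolute.

Part 2 is a direct consequence of the lower bound of Bubeck et al. (2019).

**Discussion.** The center-of-gravity method uses $O(d\log n)$ sequential gradients to minimize one convex function to accuracy $1/\sqrt n$. Theorem 5.1 shows that the same order of rounds suffices for $n$ adversarial functions, with causal predictions and a small recurrent state. For independent, identically distributed examples, one more LSA layer averages the $w_t$. A query token then receives a predictor whose expected excess risk is at most the regret bound divided by $n$.

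## 6 Conclusion

Hybrid stacks with tokenwise maps attain the worst-case guarantees of SGD for Lipschitz convex losses at depth $O(d\log^2n)$. LSA layers accumulate anchored gradients, while SSD masks merge the information about kinks and restart the learner.

The depth is smaller than one block per step when $n\gg d\log^2n$. Our bounds do not determine the optimal power of $d$. The result concerns expressivity: it does not cover stacks of width $d+1$ without tokenwise maps, and we make no claim that training finds this construction.

## References

- Abernethy, Bartlett, Rakhlin, Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- Anonymous. In-context stochastic gradient descent with hybrid Mamba-2 and linear self-attention. Manuscript, n.d.
- Bai, Chen, Wang, Xiong, Mei. Transformers as statisticians. NeurIPS, 2023.
- Bentley, Saxe. Decomposable searching problems I. J. Algorithms, 1980.
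- Bertsimas, Vempala. Solving convex programs by random walks. JACM, 2004.
- Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
- Borell. Convex set functions in $d$-space. Period. Math. Hungar., 1975.
- Brascamp, Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- Bubeck, Jiang, Lee, Li, Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.
- Carmon et al. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457, 2023.
- Daniely, Gonen, Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- Daniely, Mansour. Competitive ratio vs regret minimization. ALT, 2019.
- Dao, Gu. Transformers are SSMs. ICML, 2024.
- Dasgupta, Drineas, Harb, Kumar, Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. SIAM J. Comput., 2009.
- Dekel, Gilad-Bachrach, Shamir, Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.
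- Gonzalez et al. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. Mach. Learn., 2007.
- Hazan, Singh. Boosting for online convex optimization. ICML, 2021.
- Kannan, Lovász, Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. Random Struct. Algorithms, 1997.
- Levin. On an algorithm for the minimization of convex functions. Soviet Math. Dokl., 1965.
- Loo et al. ParaTTT: Parallelizing test-time training layers with deep memories. arXiv:2610.38255, 2026.
- Marsden, O'Carroll, Sidford, Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- Merrill et al. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- Nesterov, Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.
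- Newman. Location of the maximum on unimodal surfaces. JACM, 1965.
- Sani, Neu, Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- Sun et al. Learning to (learn at test time): RNNs with expressive hidden states. ICML, 2025.
- Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. AMS, 1990.
- von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- Yang et al. Parallelizing linear transformers with the delta rule over sequence length. NeurIPS, 2024.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Appendix

We use four published facts.

**(F1)** If $\varphi(u,r)$ is positive and convex on $\mathbb B\times J$, where $J$ is an interval, then $r\mapsto\big(\int_{\mathbb B}\varphi(u,r)^{-d-1}du\big)^{-1}$ is convex (Borell, 1975; Brascamp & Lieb, 1976).

**(F2)** There is an absolute $B\ge1$ such that every linear function $X$ of a log-concave random vector satisfies $\|X\|_{L^p}\le Bp\,\mathbb E|X|$ for all $p\ge1$ (Borell, 1974).

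**(F3)** For $\nu\in(0,1)$, a finite list of vectors in $\mathbb R^d$ can be replaced by $\mathrm{poly}(d,1/\nu)$ vectors so that the seminorm $\sum_i|\langle b_i,x\rangle|$ is multiplied, at every $x$, by a factor in $[1-\nu,1]$ (Talagrand, 1990). Sampling finds such a list, of length $\mathrm{poly}(d,1/\nu,\log(1/\rho))$, in polynomial time with probability $1-\rho$ (Dasgupta et al., 2009).

**(F4)** Suppose a convex body has a membership oracle, contains a known ball of radius $r$ and has diameter at most $D$. It can be sampled within total variation $\rho$ of uniform in time polynomial in the dimension, $\log(D/r)$ and $\log(1/\rho)$ (Kannan et al., 1997).

Fact (F2) applies to $\xi=(su,s)$. Its density on the cone $\{(x,s):\|x\|\le s\}$ is proportional to $e^{-sM(x/s)}$, and the perspective $sM(x/s)$ is convex. For any frame, (3) therefore gives

$$\mathbb E|\langle a,\zeta\rangle|\ge\frac{\|a\|_C}{3B},\qquad\|\langle a,\zeta\rangle\|_{L^p}\le Bp\|a\|_C,\qquad\|Ts\|_{L^p}\le2Bp.\tag{7}$$

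**Lemma A.1.** *If $M$ is a certificate with curvature $A$, then $T=1/\mathbb Es$, $c=T\,\mathbb E[su]$ and $C=\mathbb E\zeta\zeta^\top$ form a frame, and $TC\preceq A^{-1}$.*

*Proof.* Clearly $c\in\mathbb B$, $\mathbb E\zeta=0$ and $C\succ0$. Fix $a\in\mathbb R^d$ and put

$$\varphi(u,r)=M(u)+r\langle a,u-c\rangle+\tfrac12r^2\|a\|_{A^{-1}}^2.$$

This equals $\big(M(u)-\frac12\|u\|_A^2\big)+\frac12\|u+rA^{-1}a\|_A^2-r\langle a,c\rangle$, so it is jointly convex. It is positive for small $|r|$. Let

$$F(r)=\frac{Z(\varphi(\cdot,r))}{Z(M)}=\mathbb E\exp\Big(-r\langle a,\zeta\rangle-\tfrac12r^2\|a\|_{A^{-1}}^2s\Big).$$

By (F1), $1/F$ is convex near zero. Since $F'(0)=-\mathbb E\langle a,\zeta\rangle=0$, the function $F$ has a local maximum at zero. Hence $0\ge F''(0)=\|a\|_C^2-\|a\|_{A^{-1}}^2/T$. $\square$

### Proof of Theorem 4.1

Write $v_t=w_t-c$. All implied constants in parts 1–3 are absolute.

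**Part 1.** Fix a unit vector $a$. Put $b=1-\langle a,c\rangle\ge0$ and $X=\langle a,\zeta\rangle$. Since $u\in\mathbb B$, we have $X\le bs$. By (3) and (7),

$$\frac{\|a\|_C}{3B}\le\mathbb E|X|=2\mathbb EX_+-\mathbb EX\le\frac{4b}T+\theta^2\|a\|_C.$$

For small $\theta_0$, this gives $T\|a\|_C\le24Bb$. For $t\le e$ we have $\|G_{t-1}\|_C<\theta$, so

$$\langle a,v_t\rangle\le2T\|a\|_C\,\theta\le48B\theta b\le b.$$

Thus $\langle a,w_t\rangle\le1$ for every unit vector $a$.

**Part 2.** Apply (1) at $c$, and add the inequality $f_t(c)-f_t(w_t)\ge-\langle g_t+h_t,v_t\rangle$. This gives

$$f_t(u)-f_t(w_t)\ge\langle g_t,u-c\rangle-\langle g_t+h_t,v_t\rangle+\tfrac12\|u-c\|_{Q(g_t)}^2.$$

Convexity at $w_t$ gives the same inequality with its last term replaced by $\langle h_t,u-c\rangle$. For $p\ge0$ and real $r$, we have $\max(p,r)\ge\frac12p+\frac14(r+|r|)$. Hence

$$f_t(u)-f_t(w_t)\ge\langle g_t+\tfrac14h_t,u-c\rangle+\tfrac14|\langle h_t,u-c\rangle|+\tfrac14\|u-c\|_{Q(g_t)}^2-\langle g_t+h_t,v_t\rangle.$$

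Expanding $\|G_t\|_C^2=\|G_{t-1}+g_t\|_C^2$ gives

$$-\sum\langle g_t,v_t\rangle=\tfrac{1+\varepsilon}2\,T\Big(\|G_e\|_C^2-\sum\|g_t\|_C^2\Big).$$

Sum the preceding inequality over the phase. The upper bound in (5) and the last condition in (3) give the claim.

**Part 3.** From $TC\preceq2I/\lambda$ and $T\ge T_0$ we get $C\preceq\theta^4I/4$. Thus $\|g_t\|_C\le\theta^2$ and $\|h_t\|_C\le\theta^2$. No stopping rule held before $e$, so

$$\gamma:=\|G_e\|_C\le2\theta,\qquad\chi:=\sum\|h_t\|_C\le2\theta^2.$$

Also $|\langle h_t,v_t\rangle|\le2T\theta\|h_t\|_C$, which gives

$$\Big|\frac\beta T-\frac{1+\varepsilon}2\gamma^2\Big|\le4\theta^3.\tag{8}$$

Define $Z(M^+)$ by the double integral in (2), which makes sense before we know that $M^+>0$. Dropping the nonnegative quadratic term in (6), we obtain $Z(M^+)/Z(M)\le\mathbb Ee^{-W}$, where

$$W=\langle G_e,\zeta\rangle+V,\qquad V=\tfrac14\sum\langle h_t,\zeta\rangle+\tfrac14\Psi(\zeta)+\beta s.$$

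By (5), (7), (8) and the triangle inequality, $\|V\|_{L^p}=O(p\theta^2)$ and $\|W\|_{L^p}=O(p\theta)$. Since $p^p/p!\le \exp(p)$, for small $\theta_0$ we get

$$\sum_{p\ge3}\frac{\mathbb E|W|^p}{p!}=O(\theta^3).$$

The bound $\mathbb E\zeta\zeta^\top\preceq C$ gives

$$\mathbb EW^2\le\big(\gamma+O(\theta^2)\big)^2=\gamma^2+O(\theta^3).$$

We next bound $\mathbb EW$. By (3), the two terms linear in $\zeta$ have total mean at least $-\theta^2(\gamma+\chi)$. By (5) and (7), $\mathbb E\Psi(\zeta)\ge\chi/(6B)$. By (3) and (8), $\mathbb E[\beta s]\ge\frac{1+\varepsilon}2\gamma^2-O(\theta^3)$. Expanding the exponential now yields

$$\frac{Z(M^+)}{Z(M)}\le1-\frac\varepsilon2\gamma^2-\frac\chi{24B}+B_1\theta^3,$$

with $B_1$ independent of $\theta_0$. Under (S1), the first subtracted term is at least $\theta^3/(2\theta_0)$. Under (S2), the second is at least $\theta^3/(24B\theta_0)$. For small $\theta_0$, either exceeds $(B_1+1)\theta^3$. This proves both bounds on $Z(M^+)$.

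By (6), $M^+$ is Lipschitz and $M^+-\frac12\|\cdot\|_{A^+}^2$ is convex. Suppose $M^+(u_0)\le0$ for some $u_0\in\mathbb B$. Then $M^+(u)\le L\|u-u_0\|$ for some $L>0$, so

$$Z(M^+)\ge d!\int_{\mathbb B}\big(L\|u-u_0\|\big)^{-d-1}du=\infty.$$

This contradicts the bound just proved. Hence $M^+$ is a certificate.

**Part 4.** Each position keeps a bit recording whether it has been processed. Positions processed in earlier phases contribute zero to the sums in steps 1–3. A position obtains a sum over strictly earlier positions by subtracting its own term.

1. Each unprocessed position evaluates $g_t$, and an LSA layer computes $G_t$ and $R_t$. The position forms the candidate $w_t$ of (4). If $\|G_{t-1}\|_C\ge\theta$, the position lies beyond the phase and uses $c$ instead. By the proof of part 1, all candidates lie in $\mathbb B$.
2. Each unprocessed position evaluates $h_t$. An LSA layer sums $h_t$, $\|h_t\|_C$ and $\langle h_t,v_t\rangle$.
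3. Each unprocessed position raises a flag if it satisfies a stopping condition, and an LSA layer counts the flags. The phase consists of the unprocessed positions with no earlier flag. These positions store their candidates and are marked as processed. The flagged one among them is $e$.
4. We compute $\Psi$ by merge-and-reduce (Bentley & Saxe, 1980). Positions in the phase start with the list $(h_t)$, and all others with the empty list. After level $k$, position $t$ holds a list representing the positions up to $t$ in its dyadic interval of length $2^k$. At level $k+1$, an SSD head has gate zero at the start of each dyadic interval of length $2^{k+1}$ and gate one elsewhere. Only the last position of each left half writes a value, namely its list. Each position in the right half reads that list, joins it to its own, and applies (F3) with $\nu=1/(2\lceil\log_2n\rceil)$. After $\lceil\log_2n\rceil$ levels, position $e$ holds a list satisfying (5).
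5. Position $e$ forms $(M^+,A^+)$ and is the only position to write to a final LSA head.

The candidate $w_t$ and the event that $t$ belongs to the phase depend only on the initial data of the phase and on tokens before $t$. $\square$

### Proof of Theorem 5.1

In cases (b) and (c), take $\varepsilon=1$. Put $K=\lceil B_2\theta^{-3}d\log n\rceil$, where $B_2$ is a large absolute constant.

**Sequential steps.** One gradient round and one LSA layer can execute one step of a sequential learner: position $t$ updates the learner's state and sends it forward. In case (b), we use the learner with $w_1=0$ and $w_{t+1}=\arg\min_{\mathbb B}P_t$, where

$$P_t(u)=\sum_{i\le t}\Big(\langle\nabla f_i(w_i),u-w_i\rangle+\tfrac\alpha2\|u-w_i\|^2\Big).$$

Strong convexity of $P_{t-1}$ gives

$$P_t(u)\ge\min P_{t-1}+\langle\nabla f_t(w_t),u-w_t\rangle+\tfrac{\alpha t}2\|u-w_t\|^2\ge\min P_{t-1}-\frac1{2\alpha t}.$$

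Together with (1), this shows

$$-\frac{1+\log t}{2\alpha}\le P_t(u)\le\sum_{i\le t}\big(f_i(u)-f_i(w_i)\big).\tag{9}$$

If $n\le K/\theta^4$, we can afford $n$ sequential steps. Use projected SGD in case (a) and the learner above in case (b). In case (c), predicting zero has regret at most $n=O(d\log n)$. From now on, assume $K<\theta^4n$. In particular, $K$, $d$ and $\theta^{-3}$ are at most $n$.

**Initialization.** Set $A_0=\lambda I$, with the following choices.

- In case (a), take $\lambda=\sqrt n$. In case (c), take $\lambda=1$. In both, put $M_0(u)=\frac\lambda2\|u\|^2+\lambda/n$.
- In case (b), process the first $K$ positions sequentially. Take $\lambda=\alpha K$ and $M_0=P_K+\frac{1+\log K}{2\alpha}+\lambda/n$.

In every case $M_0$ is a certificate with curvature $A_0$, and

$$\lambda\ge1/n,\qquad\lambda/n\le M_0\le\lambda n^{O(1)}.$$

**The algorithm.** While unprocessed positions remain, compute a frame. If $T\ge T_0$, execute a phase of Section 4.2. Otherwise execute an *idle phase*, which processes no position and replaces $M$ by $M+\theta T$.

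An idle phase adds at most $8/(\lambda\theta^3)$ to $M$. By (3) and (7), it multiplies $Z$ by

$$\mathbb Ee^{-\theta Ts}\le1-\theta(1-\theta^2)+8B^2\theta^2\le1-\theta^3.$$

After at most $K$ phases of either kind, Theorem 4.1 gives, for every $u\in\mathbb B$,

$$0<M(u)\le M_0(u)+\sum_t\big(f_t(u)-f_t(w_t)\big)+\frac{(1+\varepsilon)(1+\theta^2)}2S+\frac{8K}{\lambda\theta^3}.\tag{10}$$

Here $t$ ranges over the positions processed in those phases. We write $S=\sum_t\|g_t\|_{A^{-1}}^2$, with $A$ taken at the start of the phase containing $t$. Note that $S\le n/\lambda$.

**At most $K$ phases occur.** Suppose that $K$ phases are complete and position $n$ is still unprocessed. Since $|f_t(u)-f_t(w_t)|\le2$, inequality (10) gives $\max M\le\lambda n^{O(1)}$. By (2),

$$\frac{Z(M)}{Z(M_0)}\ge\Big(\frac{\min M_0}{\max M}\Big)^{d+1}\ge\exp(-O(d\log n)).$$

Let $J$ be the number of phases in which (S3) held. Each multiplies $\det A$ by at least $1+\frac12\operatorname{tr}(A^{-1}R_e)\ge\frac32$, and no phase decreases it. Since $\lambda I\preceq A\preceq(\lambda+n)I$, we have $J=O(d\log n)$. Every other phase multiplies $Z$ by at most $1-\theta^3$. Thus

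$$\frac{Z(M)}{Z(M_0)}\le\exp\big(-\theta^3(K-J)+B_1\theta^3J\big).$$

The implied constants in this paragraph are absolute. For large $B_2$, the two bounds contradict each other.

**Regret.** Apply (10) after the last phase.

In case (a), $S\le\sqrt n$ and $8K/(\lambda\theta^3)\le8\theta\sqrt n$. Also $M_0\le(\frac12+\theta)\sqrt n$. For small $\theta_0$,

$$\mathrm{Reg}([n])\le\Big(\frac12+\frac{(1+\varepsilon)(1+\theta^2)}2+9\theta\Big)\sqrt n\le(1+\varepsilon)\sqrt n.$$

In case (c), rule (S3) fails before the last position of each phase. Those earlier positions contribute at most $1/\alpha$ to $S$ in total, and the last contributes at most $1/\lambda=1$. Hence $S\le2K/\alpha$, and the regret is $O(K/\alpha)=O(\alpha^{-1}d\log n)$.

In case (b), every curvature matrix has the form $A=aI$. Failure of (S3) before $e$ gives $(e-\tau)\alpha d/a<1$. A phase therefore contributes at most $1/(\alpha d)+1/\lambda$ to $S$. Since $\lambda=\alpha K$, we get $S=O(\alpha^{-1}\log n)$, and the last term of (10) is $O(1/\alpha)$. By (9),

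$$M_0(u)\le\sum_{t\le K}\big(f_t(u)-f_t(w_t)\big)+O(\alpha^{-1}\log n).$$

Substituting into (10) proves the bound.

**Size of the stack.** Use $K$ blocks from Theorem 4.1. The last position of a phase also executes any idle phases that follow and computes the next frame. It sends that frame forward with the certificate. The initial frame is prepared in advance, or at position $K$ in case (b). Once all positions are processed, the remaining blocks do nothing. By induction, $w_t$ depends only on tokens before $t$.

There are $O(K)$ gradient rounds and $O(K\log n)$ mixing layers. A certificate is a quadratic function plus at most $K$ translated seminorms, each described by $\mathrm{poly}(d,\log n)$ numbers. This bounds the width.

**Efficient tokenwise maps.** Apart from elementary linear algebra, the maps compress lists and compute frames. Compression is covered by (F3).

To compute a frame, consider the convex body

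$$\mathcal K=\{(su,s):u\in\mathbb B,\ 0\le s\le1/M(u)\},$$

whose volume is $Z(M)/(d+1)!$. Let $\bar M=\lambda n^{O(1)}$ be the upper bound on $M$ obtained above. Then $\mathcal K$ contains the ball of radius $r=1/(4\bar M)$ about $(0,1/(2\bar M))$. Moreover,

$$Z(M)\le(1+B_1\theta^3)^KZ(M_0)\le n^{O(d)}r^{d+1}.$$

Comparing $\mathcal K$ with the convex hull of this ball and any of its points shows that its diameter is at most $n^{O(d)}r$. Thus (F4) applies.

The product of a uniform point of $\mathcal K$ and an independent $\mathrm{Gamma}(d+2,1)$ variable has density proportional to $e^{-sM(x/s)}$. It therefore has the law of $\xi$. Let $m$ and $\Sigma$ be the mean and covariance of $\xi$, and let $\delta$ be a small constant multiple of $\theta^2$. By the moment bounds (F2), $\mathrm{poly}(d,\log n,1/\delta)$ samples give empirical estimates with

$$\|\hat m-m\|_{\Sigma^{-1}}\le\delta,\qquad(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma,$$

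except with any prescribed inverse-polynomial probability in $n$. Write $\hat m=(\hat x,\hat s)$ and put

$$T=1/\hat s,\qquad c=T\hat x,\qquad L=[\,I,\,-c\,],\qquad C=(1+4\delta)L\hat\Sigma L^\top.$$

The empirical mean lies in the cone, so $c\in\mathbb B$. Since $\zeta=L\xi$, $L\hat m=0$ and $\|s\|_{L^2}\le2B\,\mathbb Es$, the first three conditions of (3) follow.

Let $\zeta^*$ correspond to the exact frame of Lemma A.1. Then $\zeta=\zeta^*+s\,\mathbb E\zeta/\mathbb Es$, so

$$\|\langle a,\zeta\rangle\|_{L^2}\le\|\langle a,\zeta^*\rangle\|_{L^2}+2B\delta\|\langle a,\zeta\rangle\|_{L^2}.$$

Lemma A.1 now gives $TC\preceq(1+O(\delta))A^{-1}$, which is the last condition. There are $n^{O(1)}$ randomized calls in total, and a union bound completes the proof. $\square$

### Proof of Theorem 5.2

Pad the prompt with zero losses so that $n=2^N$. For $0\le k\le N$, let $u_t^k$ be the prediction of Theorem 5.1, with $\varepsilon=1$, restarted on each dyadic interval of length $2^k$. For $k=0$, predict zero. To restart, set the gates to zero at the start of each interval and count positions from there. The copies run in parallel heads. Copy $k$ has regret at most $2\cdot2^{k/2}$ on each of its intervals.

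Put $p_t^N=u_t^N$. For $k=N-1,\dots,0$, let

$$\eta_k=\min\Big\{\tfrac12,\sqrt{2^{-k}\log n}\Big\},\qquad r_t=\tfrac12\big(f_t(p_t^{k+1})-f_t(u_t^k)\big)\in[-1,1].$$

On each dyadic interval $I=[\tau,e]$ of length $2^k$, define

$$E_t=\frac1n\prod_{i=\tau}^t(1+\eta_kr_i),\qquad\omega_t=\frac{E_{t-1}}{1+E_{t-1}},\qquad p_t^k=(1-\omega_t)p_t^{k+1}+\omega_tu_t^k,$$

with $E_{\tau-1}=1/n$. One oracle round and one SSD layer compute $\log E_t$. The output is $p_t^0$, which depends only on tokens before $t$.

Convexity gives $f_t(p_t^{k+1})-f_t(p_t^k)\ge2\omega_tr_t$. Also $1+E_t=(1+E_{t-1})(1+\eta_k\omega_tr_t)$. Using $\log(1+x)\le x$, we get

$$\sum_{t\in I}\big(f_t(p_t^{k+1})-f_t(p_t^k)\big)\ge\frac2{\eta_k}\Big(\log(1+E_e)-\frac1n\Big).\tag{11}$$

This has two consequences. First, the loss of $p^k$ on $I$ exceeds that of $p^{k+1}$ by at most $2/(\eta_kn)\le4\cdot2^{k/2}/n$. Second, since $\log E_e\ge-\log n+\eta_k\sum_Ir_t-\eta_k^22^k$,

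$$\sum_{t\in I}\big(f_t(p_t^k)-f_t(u_t^k)\big)\le\frac{2(1+\log n)}{\eta_k}+2\eta_k2^k.$$

This is $O(\sqrt{2^k\log n})$ when $2^k\ge4\log n$. For smaller $k$, the trivial bound $2\cdot2^k$ gives the same estimate.

By the first consequence, passing from $p^k$ to $p^0$ adds at most $\sum_{j<k}2^{k-j}\cdot4\cdot2^{j/2}/n=O(1)$ to the loss on $I$. Hence $\mathrm{Reg}(I)=O(\sqrt{|I|\log n})$ for every dyadic $I$. Any interval is a disjoint union of dyadic intervals, with at most two of each length. Summing their bounds proves the theorem. $\square$

### Proof of Proposition 5.3

**Part 1.** Sequential steps use one call per position, so it remains to consider the phases. Evaluate each phase in consecutive batches of $\lceil n/K\rceil$ positions, until a batch contains its endpoint. A batch takes two rounds.

At most $K$ batches contain an endpoint. Every other batch is fully processed, so there are at most $K$ of those. Each phase evaluates fewer than $n/K$ positions beyond its endpoint. The total number of calls is therefore at most $2(n+K\cdot n/K)=4n$, in $O(K)$ rounds.

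**Part 2.** Theorem 1 of Bubeck et al. (2019) gives the following statement. Suppose

$$N\log N\,\sqrt{\big(12\log d+4\log(2q)\big)/d}\le\tfrac14.$$

Then there is a random $O(1)$-Lipschitz convex function on $\mathbb B$ such that, for any algorithm making $N$ rounds of at most $q$ value and gradient queries, all queried points have error at least $1/(4\sqrt N)$ with probability at least $1/2$.

Take $q=n^2$ and $N=\lfloor c_0\sqrt{d/\log n}/\log d\rfloor$, and assume $N\ge1$. The condition holds for small $c_0$. Give every token this function, scaled by an absolute constant so that its subgradients have norm at most one. If the stack has fewer than $N$ rounds, use one more round to query $\frac1n\sum_tw_t$. By convexity and the regret bound, this point has error $O(1/\sqrt n)$. Since $N=O(c_0n)$, the error is less than $1/(4\sqrt N)$ for small $c_0$, a contradiction. $\square$
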